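# FAST EQUILIBRIUM OF SGD BY A CHANGE OF CLOCK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fast Equilibrium conjecture of Li, Lyu & Arora (2020) predicts that a normalized network trained by SGD with learning rate $\eta$ and weight decay $\lambda$ equilibrates in $\tilde O(\frac1{\eta\lambda})$ steps. Li, Wang & Wang (2024) established it for the SDE model with several basins and no analyticity. Their proof uses large deviations, Katzenberger's limit theorem and the ergodic theory of degenerate diffusions. We give a short, self-contained proof that needs none of these. The main observation is that, when time is measured by the logarithm of the weight norm with the decay factored out, the direction of the weights follows an autonomous *elliptic* diffusion on the manifold of minimizers. The norm is then an explicit function of the path of this diffusion, which also gives a formula for the equilibrium.

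## 1 INTRODUCTION

Normalization layers make the training loss invariant under rescaling of the weights. Let $L_1,\dots,L_N$ be the losses of the mini-batches, $L$ their average, and $\sigma=N^{-1/2}(\nabla L_k-\nabla L)_{k=1}^N$ the $d\times N$ noise matrix. SGD with weight decay is commonly modeled by

$$\mathrm dX_t=-\big(\eta\nabla L(X_t)+\eta\lambda X_t\big)\mathrm dt-\eta\,\sigma(X_t)\,\mathrm dB_t. \tag{1}$$

Li, Lyu & Arora (2020) conjectured that the output of the network reaches an equilibrium on the time scale $\frac1{\eta\lambda}$, although passage between basins may take exponentially long. Wang & Wang (2022) proved this for isolated critical points and isotropic noise. Li, Wang & Yu (2022) proved it for a single analytic manifold of minimizers. Li, Wang & Wang (2024), cited below as [LWW], removed these restrictions in their Theorem 2.4. Theirs is the only proof we know of in this generality, and our aim is to give a simpler one.

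### 1.1 NOTATIONS AND ASSUMPTIONS

Let $\phi_t$ be the flow of $\dot x=-\nabla L(x)$ and let $\Phi=\lim_{t\to\infty}\phi_t$. The local minima of $L$ form a cone $\Gamma\subset\mathbb R^d\setminus\{0\}$, with connected components $\Gamma^i$. We write $\Gamma_1$ and $\Gamma^i_1$ for their intersections with $\mathbb S^{d-1}$, and $U^i_1=\{x\in\mathbb S^{d-1}:\Phi(x)\in\Gamma^i_1\}$ for the basins. Put $\Sigma=\sigma\sigma^\top$. The setting is that of [LWW].

**Assumption 1.1.**

**(i). (Scale invariance)** *$L_k(rx)=L_k(x)$ for every $k$ and $r>0$.*

**(ii). (Regular critical locus)** *The $L_k$ are $C^4$ on $\mathbb R^d\setminus\{0\}$. The critical set $\Omega$ of $L$ is a $C^2$ submanifold, whose components may differ in dimension, and $\operatorname{rank}\nabla^2L(x)=d-\dim T_x\Omega$ on $\Omega$.*

**(iii). (Controllability)** *At each $x\in\Gamma_1$, the columns of $\partial\Phi(x)\sigma(x)$ span $T_x\Gamma_1$.*

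By (i), $\nabla L$ and $\sigma$ are $(-1)$-homogeneous, $x^\top\nabla L(x)=0$, and $x^\top\sigma(x)=0$.

We call $\Gamma^i$ *silent* if $\Gamma_1^i$ is a single point at which $\sigma=0$. By (iii), $\sigma$ vanishes nowhere on any other component. Silent components carry no equilibrium (Remark 2.5).

As in [LWW], $\operatorname{dist}(\mu,\nu)$ is the supremum of $|\int f\,\mathrm d\mu-\int f\,\mathrm d\nu|$ over $1$-Lipschitz $f$ with $|f|\le1$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $L$ and $\sigma$.

### 1.2 THE NORM AS A CLOCK

The proof in [LWW] has three parts.

1. A large deviation principle with an extra control variable keeps the trajectory in its basin.
2. A uniform version of the theorem of Katzenberger (1991) gives a limiting diffusion on the cone $\Gamma^i$.
3. This diffusion has no radial noise, so its mixing is proved through invariant control sets, Lie brackets and Harris recurrence.

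We replace the first part by Itô's formula for one exponential function, and the second by Gronwall's inequality. The degeneracy behind the third part disappears. The quantity $e^{\eta\lambda t}|X_t|$ is increasing, so the coordinate without noise can serve as the time variable. What remains is an elliptic diffusion on the compact manifold $\Gamma_1^i$.

Several ingredients are borrowed. Factoring out the decay is the idea of Li & Arora (2020). Applying Itô's formula to $\Phi$ to cancel the large drift is due to Katzenberger (1991) and was brought to SGD by Li, Wang & Arora (2022). Exponential drift bounds are classical; see Hajek (1982). Our clock is a variant of the time change of Lamperti (1972) for self-similar processes (see Alili et al. (2017) for $\mathbb R^d$). Running it from $-\infty$ along a stationary path is in the spirit of Bertoin & Savov (2011). We have not seen this time change applied to the conjecture.

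The argument occupies Sections 3 and 4. The appendices prove the standard facts it uses about gradient flows and elliptic diffusions, so only textbook analysis and stochastic calculus are assumed.

## 2 STATEMENT OF MAIN RESULTS

### 2.1 PRELIMINARIES ON SDE MODEL

Set

$$\varepsilon=\sqrt{\eta\lambda},\qquad s=\eta\lambda t,\qquad Y_s=(\lambda/\eta)^{1/4}X_t .$$

By homogeneity, (1) becomes $\mathrm dY=-(\varepsilon^{-1}\nabla L(Y)+Y)\,\mathrm ds-\sigma(Y)\,\mathrm dW$ for a Brownian motion $W$. Following Li, Lyu & Arora (2020), we pass to polar coordinates $\theta=Y/|Y|$ and $z=|Y|^4$. With $h=\frac12\operatorname{Tr}\Sigma$, Itô's formula gives

$$\dot z=4\big(h(\theta)-z\big), \tag{2}$$

and, for every $C^2$ function $f$,

$$\mathrm df(\theta)=\Big(-\frac{\partial f\,\nabla L}{\varepsilon\sqrt z}+\frac{\mathcal Af}{z}\Big)\mathrm ds-\frac{\partial f\,\sigma}{\sqrt z}\,\mathrm dW. \tag{3}$$

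Here all functions are evaluated at $\theta$, and $\mathcal Af(x)=\frac12\sum_{j,k}\Sigma_{jk}(x)\partial_{jk}f(x)-h(x)\,\partial f(x)x$. Let $h_+=\max_{\mathbb S^{d-1}}h$. By (2),

$$z_0e^{-4s}\le z_s\le z_0e^{-4s}+h_+, \tag{4}$$

so the solution exists for all time.

The next two lemmas concern only the gradient flow. They are proved in Appendix A.

**Lemma 2.1.** *There are finitely many $\Gamma^i_1$, each a compact $C^2$ manifold. The basins $U_1^i$ are open and their union has full volume in $\mathbb S^{d-1}$.*

*Let $M=\Gamma_1^i$ and $V=L-L(M)$. Then $M$ has nested open neighborhoods $O_q\subset\mathbb S^{d-1}$, $0<q\le q_0$, which are forward invariant under $\phi_t$ and shrink to $M$ as $q\to0$. They satisfy $\overline{O_q}\subset U^i_1$ and*

$$0\le V<q\ \text{ on }O_q,\qquad V=q\ \text{ on }\partial O_q,\qquad|\nabla L|^2\ge cV\ \text{ on }O_q .$$

**Lemma 2.2.** *If $q_0$ is small, then $\Phi$ is $C^2$ on a neighborhood of $\overline{O_{q_0}}$ in $\mathbb R^d$, and $\partial\Phi\,\nabla L=0$ there. The restriction of $\partial^2\Phi$ to $M$ is Lipschitz.*

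### 2.2 MAIN RESULT

**Theorem 2.3.** *Let Assumption 1.1 hold and let $\Gamma^i$ be a non-silent component. There are a constant $c_*>0$ and a compactly supported probability measure $\nu^i$ on $\Gamma^i$, both depending only on $L$, $\sigma$ and $i$, with the following property.*

*For all $\delta,A>0$, all $[\rho_-,\rho_+]\subset(0,\infty)$ and all compact $\Lambda^i\subset U_1^i$, there are $T,\varepsilon_0>0$ such that the solution of (1) from $x_0$ satisfies*

$$\operatorname{dist}\Big(\operatorname{Law}\big((\lambda/\eta)^{1/4}X_t\big),\ \nu^i\Big)<\delta$$

*whenever $\eta\le A\lambda$, $\sqrt{\eta\lambda}\le\varepsilon_0$, $|x_0|\in[\rho_-,\rho_+]$, $x_0/|x_0|\in\Lambda^i$, and*

$$\frac{\frac14\log\big(1+\frac\lambda\eta|x_0|^4\big)+T}{\eta\lambda}\ \le\ t\ \le\ e^{c_*/\sqrt{\eta\lambda}}. \tag{5}$$

To obtain Theorem 2.4 of [LWW], use Lemma 2.1 to choose compact sets $\Lambda^i$ whose union $\Lambda$ has normalized volume above $1-\delta$, and take the worst constants over the finitely many $i$. The time window in [LWW] starts at $K\log(1+\frac\lambda\eta)/(\eta\lambda)$, where $K\to\infty$ as $\eta\lambda\to0$. Since $\log(1+\frac\lambda\eta)\ge\log(1+\frac1A)$, it lies inside (5) once $K$ is large. The hypothesis $\lambda\le O(1)$ is not needed, and $c_*$ does not depend on $\delta$.

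Our statement spells out two conventions that the printed statement of [LWW] omits. Their proof uses both, and the theorem is false without either.

**Remark 2.4 (Scale).** For $X_t$ itself, the theorem says that its law is within $\max(1,A^{1/4})\,\delta$ of the dilate of $\nu^i$ by $(\eta/\lambda)^{1/4}$. This is the scale at which [LWW, Section 4] place the trajectory, and for a fixed ratio $\eta/\lambda$ the dilate is one fixed measure. The dilation cannot be dropped: by the theorem, the limits along $\eta=\lambda$ and $\eta=16\lambda$ differ by a factor of $2$.

**Remark 2.5 (Silent components).** The proof in [LWW] uses a positive lower bound on the radius, obtained from $\min_{\mathbb S^{d-1}}\operatorname{Tr}\Sigma$. This rules out silent components. Assumption 1.1 alone allows them, as the example $N=1$, $L(x)=x_1/|x|$ shows.

The conclusion fails at *every* silent component. Suppose it held along $\eta=\lambda$ for some probability measure $\nu$ on $\Gamma^i$. There would be runs with $z_0=1$ and windows $[s_n,s_n+n]$ on which $\operatorname{Law}(Y_s)\to\nu$ uniformly as $n\to\infty$. The function $y\mapsto h(y/|y|)$ is bounded, continuous off the origin, and zero on $\Gamma^i$. Hence $\mathbb Eh(\theta_s)\to0$ uniformly on these windows, and (2) gives $\mathbb Ez_{s_n+n}\to0$. Then $\nu$ is the point mass at $0\notin\Gamma^i$, a contradiction.

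From now on we fix a non-silent component and write $M=\Gamma^i_1$. We decrease $q_0$ so that $h\ge h_->0$ on $\overline{O_{q_0}}$, and set

$$I=[\tfrac12h_-,\,h_++1],\qquad\tau_q=\inf\{s\ge0:\theta_s\notin O_q\}.$$

## 3 REMOVAL OF LARGE DEVIATION THEORY

We first show that a trajectory near $M$ stays there for an exponentially long time.

**Lemma 3.1.** *Let $0<m\le h_-$, $q\le q_0$ and $\kappa=\sqrt m/(2h_+)$. As $\varepsilon\to0$,*

$$\mathbb P\big(\tau_q\le e^{\kappa q/(2\varepsilon)}\big)\to0,$$

*uniformly over $\theta_0\in O_{q/2}$ and $z_0\ge m$.*

*Proof.* Constants here may depend on $m$. By (2), $z\ge m$ up to time $\tau_q$. By (3), the drift of $G=e^{\kappa V(\theta)/\varepsilon}$ is

$$\frac{\kappa G}{\varepsilon\sqrt z}\Big(-\frac{|\nabla L|^2}{\varepsilon}+\frac{\mathcal AL}{\sqrt z}+\frac{\kappa|\sigma^\top\nabla L|^2}{2\varepsilon\sqrt z}\Big).$$

Since $|\sigma^\top\nabla L|^2\le2h_+|\nabla L|^2$, the last term in the bracket is at most $|\nabla L|^2/(2\varepsilon)$. By Lemma 2.1, the bracket is then at most $C-cV/\varepsilon$. The function $y\mapsto e^{\kappa y}(C-cy)$ is bounded above on $[0,\infty)$, so the drift is at most $C/\varepsilon$ before $\tau_q$. Optional stopping at $S\wedge\tau_q$ gives

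$$e^{\kappa q/\varepsilon}\,\mathbb P(\tau_q\le S)\le e^{\kappa q/(2\varepsilon)}+CS/\varepsilon .$$

Take $S=e^{\kappa q/(2\varepsilon)}$. $\square$

Next we allow a start anywhere in the basin. No upper bound on $z_0$ is imposed, because $\lambda/\eta$ may be arbitrarily large. Put $s_*=\frac14\log(1+z_0)$. By (4), $z_s\le h_++1$ for $s\ge s_*$.

**Proposition 3.2.** *For each $q\le q_0$ there is $c_q>0$ with the following property. Let $\Lambda\subset U_1^i$ be compact and let $m>0$. As $\varepsilon\to0$,*

$$\mathbb P\big((\theta_s,z_s)\in O_q\times I\ \text{ for all }s\in[s_*+2,\ e^{c_q/\varepsilon}]\big)\to1,$$

*uniformly over $\theta_0\in\Lambda$ and $z_0\ge m$.*

*Proof.* The open sets $\phi_{-u}(O_{q/4})$ increase with $u$ and cover $\Lambda$. So we can fix $u_*>0$ such that $\phi_{u_*}(\Lambda)$ is a compact subset of $O_{q/4}$.

Let $u(s)=\varepsilon^{-1}\int_0^sz_r^{-1/2}\mathrm dr$, and let $s_1$ be the time at which $u$ reaches $u_*$. For small $\varepsilon$ we have $s_1\le s_*+1$. By (2), $\frac{\mathrm d}{\mathrm ds}z^{-1/2}\le2z^{-1/2}=2\varepsilon\dot u$. Thus, for small $\varepsilon$,

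$$z^{-1/2}\le m^{-1/2}+2\varepsilon u_*\le2m^{-1/2}\ \text{ on }[0,s_1],\qquad\int_0^{s_1}\frac{\mathrm ds}{z}=\varepsilon\int_0^{s_1}\frac{\dot u}{\sqrt z}\,\mathrm ds\le\frac{2\varepsilon u_*}{\sqrt m}.$$

Apply Itô's formula to $\phi_{u_*-u(s)}(\theta_s)$ on $[0,s_1]$. Because $\partial_t\phi_t=-\partial\phi_t\,\nabla L$, the time derivative cancels the first term of (3). The remaining drift and the quadratic variation are both $O(\int_0^{s_1}\mathrm ds/z)$. Hence

$$\mathbb E\,|\theta_{s_1}-\phi_{u_*}(\theta_0)|=O(\sqrt\varepsilon),$$

with a constant depending on $u_*$ and $m$. So $\theta_{s_1}\in O_{q/4}$ with probability tending to $1$.

Restart at $s_1$ and use Lemma 3.1 with parameters $\min(m/4,h_-)$ and $q/2$. With probability tending to $1$, $\theta$ stays in $O_{q/2}$ until time $s_1+1$. In that case (2) gives $z_{s_1+1}\ge(1-e^{-4})h_-\ge h_-/2$.

Restart at $s_1+1$ and use the lemma with parameters $h_-/2$ and $q$. With probability tending to $1$, $\theta$ stays in $O_q$ for a further time $e^{c_q/\varepsilon}$, where $c_q$ does not depend on $m$ or $\Lambda$. During this time $z\ge h_-/2$ by (2). $\square$

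## 4 REMOVAL OF THE DEGENERATE DIRECTION

### 4.1 THE DIFFUSION IN THE NEW CLOCK

Let $(\theta_0,z_0)\in O_q\times I$ and write $\tau=\tau_q$. By (2), $z\in I$ up to time $\tau$. Given $v_0\in\mathbb R$, define the clock

$$v(s)=v_0+\int_0^s\frac{4h(\theta_{r\wedge\tau})}{z_{r\wedge\tau}}\,\mathrm dr .$$

Its speed lies in $[c,C]$, and (2) shows that

$$v(s)=v_0+4s+\log(z_s/z_0)\qquad\text{for }s\le\tau. \tag{6}$$

Define $\xi$ and $\tilde B$ by $\xi_{v(s)}=\theta_{s\wedge\tau}$ and $\tilde B_{v(s)}=-\int_0^s\sqrt{\dot v}\,\mathrm dW$. By Lévy's characterization, $\tilde B$ is a Brownian motion in the time-changed filtration.

Now take $f=\Phi$ in (3). Lemma 2.2 removes the term containing $\varepsilon$, and the change of clock removes $z$:

$$\mathrm d\Phi(\xi_v)=\frac{\mathcal A\Phi}{4h}(\xi_v)\,\mathrm dv+\frac{\partial\Phi\,\sigma}{2\sqrt h}(\xi_v)\,\mathrm d\tilde B_v\qquad\text{for }v_0\le v\le v(\tau). \tag{7}$$

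By Lemma 2.2, the restrictions of these two coefficients to $M$ are Lipschitz. Extend the restrictions to bounded Lipschitz functions $b$ and $a$ on $\mathbb R^d$, and consider

$$\mathrm d\zeta_v=b(\zeta_v)\,\mathrm dv+a(\zeta_v)\,\mathrm d\tilde B_v. \tag{8}$$

**Lemma 4.1.** *Let $\zeta$ solve (8) with $\zeta_{v_0}=\Phi(\theta_0)$. For each $\ell>0$,*

$$\mathbb E\sup_{v_0\le v\le(v_0+\ell)\wedge v(\tau)}|\xi_v-\zeta_v|^2\to0\quad\text{as }q\to0,$$

*uniformly in $\varepsilon$, $v_0$ and $(\theta_0,z_0)\in O_q\times I$. Moreover, solutions of (8) that start in $M$ stay in $M$.*

*Proof.* The functions

$$x-\Phi(x),\qquad\frac{\mathcal A\Phi}{4h}(x)-b(\Phi(x)),\qquad\frac{\partial\Phi\,\sigma}{2\sqrt h}(x)-a(\Phi(x))$$

are continuous on $\overline{O_{q_0}}$ and vanish on $M$. So they are bounded on $O_q$ by some $\omega(q)$ that tends to $0$ with $q$.

Let $E(r)$ be the expected supremum of $|\Phi(\xi_v)-\zeta_v|^2$ over $v_0\le v\le(v_0+r)\wedge v(\tau)$. Subtracting (8) from (7) and using Doob's inequality, we get

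$$E(r)\le C(1+\ell)\int_0^r\big(E(r')+\omega(q)^2\big)\,\mathrm dr'\qquad\text{for }r\le\ell.$$

Gronwall's inequality and $|\xi-\Phi(\xi)|\le\omega(q)$ give the first claim.

For the second, take $\theta_0\in M$. The law of $\zeta$ depends on neither $\varepsilon$ nor $q$, and $\mathbb P(v(\tau)<v_0+\ell)\to0$ as $\varepsilon\to0$ by Lemma 3.1. Since $\Phi(\xi)\in M$, letting $\varepsilon\to0$ and then $q\to0$ shows that $\zeta\in M$ on $[v_0,v_0+\ell]$ almost surely. $\square$

By Assumption 1.1(iii), the range of $a(x)$ is $T_xM$ for $x\in M$. Thus (8) is an elliptic diffusion on a compact connected manifold, and the following classical fact applies. Appendix B proves it at the regularity available here.

**Lemma 4.2.** *The diffusion (8) has a unique invariant probability measure $\pi$ on $M$. From any starting point in $M$, its law after time $r$ is within $Ce^{-cr}$ of $\pi$ in total variation.*

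### 4.2 THE EQUILIBRIUM

Let $(\zeta^*_v)_{v\in\mathbb R}$ be the stationary version of (8) on $M$, and put $Z_v=e^{v/4}\zeta^*_v$. We define

$$\nu^i=\operatorname{Law}(Z_w),\qquad\text{where }w\text{ is the unique solution of }\int_{-\infty}^{w}\frac{e^v}{h(\zeta^*_v)}\,\mathrm dv=1. \tag{9}$$

Since $e^w\in[h_-,h_+]$, this measure has compact support in $\Gamma^i$. It depends only on $L$, $\sigma$ and $i$.

**Proposition 4.3.** *For every $\delta>0$ there are $R>0$ and $q\le q_0$ such that, for all $\varepsilon>0$ and all $(\theta_0,z_0)\in O_q\times I$,*

$$\operatorname{dist}\big(\operatorname{Law}(Y_R),\nu^i\big)\le\delta+2\,\mathbb P(\tau_q\le R).$$

*Proof.* Take $R$ so large that $|\log z|\le R/2$ on $I$. Start the clock at $v_0=\log z_0-4R\le-2R$, and put $\hat v=v(R)$. On the event $\{\tau>R\}$, (6) gives $\hat v=\log z_R\in[-R,v_0+5R]$. On the same event, the substitution $v=v(s)$ gives

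$$Y_R=e^{\hat v/4}\xi_{\hat v},\qquad\int_{v_0}^{\hat v}\frac{e^v}{h(\xi_v)}\,\mathrm dv=\int_0^R4e^{4(s-R)}\,\mathrm ds=1-e^{-4R}. \tag{10}$$

So $Y_R$ is obtained from $\xi$ by almost the same rule as in (9), and it remains to compare $\xi$ with $\zeta^*$.

By Lemma 4.1 with $\ell=5R$, we can choose $q=q(R)$ so that, outside an event of probability $1/R$,

$$|\xi-\zeta|\le e^{-R}\quad\text{on }[v_0,(v_0+5R)\wedge v(\tau)].$$

By Lemma 4.2 and the Markov property, the laws of $(\zeta_v)_{v\ge-R}$ and $(\zeta^*_v)_{v\ge-R}$ are within $Ce^{-cR}$ in total variation. On an extension of the probability space we may therefore realize $\zeta^*$ so that $\zeta^*=\zeta$ on $[-R,\infty)$, outside an event of probability $Ce^{-cR}$.

Suppose that $\tau>R$ and that neither exceptional event occurs. Then $|\xi-\zeta^*|\le e^{-R}$ on $[-R,\hat v]$. The function $1/h$ is bounded and Lipschitz on $\overline{O_{q_0}}$, and $e^{\hat v}\le h_++1$. The range $v<-R$ contributes at most $Ce^{-R}$ to each of the integrals in (9) and (10). Hence

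$$\Big|\int_w^{\hat v}\frac{e^v}{h(\zeta_v^*)}\,\mathrm dv\Big|=\Big|\int_{-\infty}^{\hat v}\frac{e^v}{h(\zeta_v^*)}\,\mathrm dv-1\Big|\le Ce^{-R}.$$

Both $e^w$ and $e^{\hat v}$ lie in $I$, so the integrand on the left is at least $c$. Therefore $|\hat v-w|\le Ce^{-R}$, and

$$|Y_R-Z_w|\le\Delta_R:=Ce^{-R}+\sup_{|v-w|\le Ce^{-R}}|Z_v-Z_w| .$$

We have shown that

$$\operatorname{dist}\big(\operatorname{Law}(Y_R),\nu^i\big)\le\mathbb E\min(2,\Delta_R)+\frac2R+Ce^{-cR}+2\,\mathbb P(\tau>R)^{c},$$

where $\mathbb P(\tau>R)^{c}:=\mathbb P(\tau\le R)$. The law of $(Z,w)$ is fixed and $Z$ has continuous paths, so the first term tends to $0$ as $R\to\infty$ by dominated convergence. Choose $R$ so that the first three terms add up to at most $\delta$. $\square$

The main theorem follows by applying this proposition to the last $R$ units of time.

*Proof of Theorem 2.3.* Let $c_*=c_{q_0}$ be given by Proposition 3.2. Take $R$ and $q$ from Proposition 4.3 with accuracy $\delta/2$, and put

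$$T_1=\tfrac14\log(2+h_+)+2,\qquad T=R+T_1+2 .$$

We have $z_0=\frac\lambda\eta|x_0|^4\ge\rho_-^4/A$. For $\varepsilon\le1$, condition (5) implies that $s=\varepsilon^2t$ lies in $[s_*+T,e^{c_*/\varepsilon}]$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in the admissible $x_0$, $t$ and $\eta/\lambda$.

By Proposition 3.2 for $q_0$, the state at time $s-R-T_1$ lies in $O_{q_0}\times I$ with probability $1-o(1)$. Restart there and apply the same proposition for $q$, with $\Lambda=\overline{O_{q_0}}$ and $m=h_-/2$. It shows that the state lies in $O_q\times I$ throughout $[s-R,s]$ with probability $1-o(1)$.

Conditioning on the state at time $s-R$ and using Proposition 4.3, we obtain

$$\operatorname{dist}\big(\operatorname{Law}(Y_s),\nu^i\big)\le\delta/2+o(1).$$

This is less than $\delta$ for small $\varepsilon$. $\square$

## 5 CONCLUSION

We have proved the fast equilibrium theorem of [LWW] from one exponential Lyapunov function and one change of clock. The absence of radial noise, which made the limiting diffusion hard to analyze, is what allows the norm to serve as a clock. Formula (9) expresses the equilibrium through a single elliptic diffusion on the manifold of minimizers. The spectral gap of that diffusion is a natural starting point for quantitative bounds on the mixing time.

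## REFERENCES

L. Alili, L. Chaumont, P. Graczyk and T. Żak. Inversion, duality and Doob $h$-transforms for self-similar Markov processes. *Electron. J. Probab.* 22, 2017.

J. Bertoin and M. Savov. Some applications of duality for Lévy processes in a half-line. *Bull. London Math. Soc.* 43, 2011.

K. J. Falconer. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.* 27, 1983.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.

J. Lamperti. Semi-stable Markov processes I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 22, 1972.

J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

Z. Li and S. Arora. An exponential learning rate schedule for deep learning. *ICLR*, 2020.

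Z. Li, K. Lyu and S. Arora. Reconciling modern deep learning with traditional optimization analyses: the intrinsic learning rate. *NeurIPS*, 2020.

Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

Z. Li, T. Wang and D. Yu. Fast mixing of stochastic gradient descent with normalization and weight decay. *NeurIPS*, 2022.

[LWW] Z. Li, Y. Wang and Z. Wang. Fast equilibrium of SGD in generic situations. *ICLR*, 2024.

T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14, 1986.

T. L. Parsons and T. Rogers. Dimension reduction for stochastic dynamical systems forced onto a manifold by large drift. arXiv:1510.07031, 2015.

Y. Wang and Z. Wang. Three-stage evolution and fast equilibrium for SGD with non-degenerate critical points. *ICML*, 2022.

## A PROOFS FOR SECTION 2

Both lemmas are known in substance. Avoidance of saddles is usually derived from the stable manifold theorem, as in Lee et al. (2016); we need only the cone estimate from the proof of that theorem. The smoothness of $\Phi$ is due to Falconer (1983). Identities like (12) appear in Parsons & Rogers (2015) and Li, Wang & Arora (2022).

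*Proof of Lemma 2.1.*

**Local structure.** The cone $\Omega$ is closed in $\mathbb R^d\setminus\{0\}$. So $\Omega\cap\mathbb S^{d-1}$ is a compact $C^2$ manifold with finitely many components, and $L$ is constant on each. By Assumption 1.1(ii), $\ker\nabla^2L(x)=T_x\Omega$ on $\Omega$. Taylor expansion at the nearest point of $\Omega$ gives, near each component $F$,

$$|\nabla L|\asymp\operatorname{dist}(\cdot,\Omega),\qquad|L-L(F)|\le C\operatorname{dist}(\cdot,\Omega)^2\le C|\nabla L|^2. \tag{11}$$

The Hessian has constant rank, hence constant signature, along $F$. If it has a negative eigenvalue, we call the points of the cone over $F$ saddles. Otherwise $L-L(F)\asymp\operatorname{dist}(\cdot,\Omega)^2$ near $F$. The components of the second kind are exactly the $\Gamma_1^i$.

**Convergence.** An orbit on the sphere has a connected limit set of critical points, so it approaches a single $F$. By (11), $f(t)=L(\phi_tx)-L(F)\ge0$ eventually satisfies $f'=-|\nabla L|^2\le-cf$. The length of the orbit over $[n,n+1]$ is at most $f(n)^{1/2}$, which is summable. Thus every orbit converges.

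Fix a small $r$ and then $q_0\ll r^2$. The sets

$$O_q=\{x\in\mathbb S^{d-1}:\operatorname{dist}(x,M)<r,\ V(x)<q\}$$

have the stated properties, because $V\asymp\operatorname{dist}(\cdot,M)^2$ on them and $V$ decreases along orbits. Also $U_1^i=\bigcup_{t\ge0}\phi_{-t}(O_{q_0})$ is open.

**Saddles.** Let $p$ be a saddle. Let $P_-$ be the projection onto the negative eigenspaces of $\nabla^2L(p)$, whose eigenvalues are at most $-\mu<0$, and let $P_+=\mathrm{Id}-P_-$. Take an open ball around $p$ on which $\|\nabla^2L-\nabla^2L(p)\|\le\mu/4$. Let $S$ be the set of points whose forward orbits stay in this ball.

Let $y$ be the difference of two orbits starting in $S$, and let $Q=|P_-y|^2-|P_+y|^2$. Whenever $Q\ge0$,

$$\dot Q\ge2\mu|P_-y|^2-\tfrac\mu2|y|^2\ge\mu Q .$$

Since $y$ stays bounded, $Q(0)\le0$. So $S$ is a Lipschitz graph over a subset of the proper subspace $\operatorname{range}P_+$, and has measure zero.

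Countably many such balls cover the saddles. A point whose orbit converges to a saddle lies in $\phi_{-n}(S)$ for one of these balls and some integer $n$. Such points therefore form a null cone in $\mathbb R^d$, whose intersection with the sphere has zero volume. $\square$

*Proof of Lemma 2.2.*

**Smoothness.** Decrease $q_0$ so that Lemma 2.1 also covers $O_{2q_0}$. We work on the forward invariant open set $\{x:\frac12<|x|<2,\ x/|x|\in O_{2q_0}\}$. There $V(\phi_tx)\le Ce^{-ct}$. Since $\nabla^2L\succeq0$ on $\Gamma^i$, it follows that

$$|\nabla L(\phi_tx)|\le Ce^{-ct},\qquad\nabla^2L(\phi_tx)\succeq-Ce^{-ct}\,\mathrm{Id}.$$

By the second bound, the equation $\dot y=-\nabla^2L(\phi_tx)y$ has uniformly bounded forward solution operators. Differentiating the flow in $x$ and using Duhamel's formula gives, successively, $|\partial^j\phi_t|\le C(1+t)^{j-1}$ for $j=1,2,3$.

So $g_t=\nabla L\circ\phi_t$ satisfies $\|g_t\|_\infty\le Ce^{-ct}$ and $\|\partial^3g_t\|_\infty\le C(1+t)^2$. On any compact subset and for all small $r$, Taylor's formula gives

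$$\|g_t\|_{C^2}\le C\big(r^{-2}\|g_t\|_\infty+r\|\partial^3g_t\|_\infty\big).$$

With $r$ a small multiple of $e^{-ct/3}$, the right side is integrable in $t$. Hence $\Phi=\mathrm{id}-\int_0^\infty g_t\,\mathrm dt$ is $C^2$. Differentiating $\Phi\circ\phi_t=\Phi$ at $t=0$ gives $\partial\Phi\,\nabla L=0$.

**Lipschitz bound.** For $x\in M$, put $H=\nabla^2L(x)$, $J=\partial^2(\nabla L)(x)$ and $\Psi=\partial^2\Phi(x)$. The matrix $P=\partial\Phi(x)=\lim_{t\to\infty}e^{-tH}$ is the orthogonal projection onto $\ker H$. Expanding the identities $\partial\Phi\,\nabla L=0$, $\nabla L\circ\Phi=0$ and $\Phi\circ\Phi=\Phi$ to second order at $x$ yields, for all vectors $y,y'$,

$$\begin{aligned}\Psi[Hy,y']+\Psi[y,Hy']&=-PJ[y,y'],\\ H\Psi[y,y']&=-J[Py,Py'],\\ P\Psi[Py,Py']&=0.\end{aligned} \tag{12}$$

This is a linear system $\mathcal L_x\Psi=\beta_x$, with $\mathcal L_x$ and $\beta_x$ Lipschitz in $x\in M$.

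The map $\mathcal L_x$ is injective. Indeed, set the right sides to zero and take eigenvectors $y,y'$ of $H\succeq0$. The first equation gives $\Psi[y,y']=0$ unless both lie in $\ker H$. In that case the other two say that $\Psi[y,y']$ is both in $\ker H$ and orthogonal to it.

As $M$ is compact, $\Psi=(\mathcal L_x^*\mathcal L_x)^{-1}\mathcal L_x^*\beta_x$ is Lipschitz on $M$. $\square$

## B MIXING OF THE ELLIPTIC DIFFUSION

We combine the reflection coupling of Lindvall & Rogers (1986) with a moving barrier of the kind used in the parabolic strong maximum principle.

*Proof of Lemma 4.2.* We may assume that $M$ is not a point. Let $\Pi_x$ be the orthogonal projection onto $T_xM$. Since $a(x)$ has range $T_xM$, its pseudo-inverse $a^+=a^\top(aa^\top+\mathrm{Id}-\Pi)^{-1}$ is Lipschitz on $M$. Since $M$ is compact and $C^2$, for $x,x'\in M$ and $y\in\mathbb R^d$ we have

$$|a^+(x)y|\asymp|a(x)^\top y|\asymp|\Pi_xy|,\qquad\Pi_x(x-x')=x-x'+O(|x-x'|^2). \tag{13}$$

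**Step 1: nearby solutions can be made to meet.** For two solutions $\zeta,\zeta'$, put $\rho=|\zeta-\zeta'|$ and

$$n=\frac{\zeta-\zeta'}{\rho},\qquad e=\frac{a^+(\zeta')n}{|a^+(\zeta')n|},\qquad\beta=\frac2{|a^+(\zeta')n|}.$$

Fix a small $r$, suppose $0<\rho_0<r$, and let $S$ be the exit time of $\rho$ from $(0,r)$. Drive $\zeta$ by $\mathrm d\tilde B$. Drive $\zeta'$ by $(\mathrm{Id}-2ee^\top)\mathrm d\tilde B$ before $S$ and by $\mathrm d\tilde B$ afterwards. Before $S$ the coupled equation has locally Lipschitz coefficients. The noise driving $\zeta'$ is a Brownian motion by Lévy's characterization.

By (13), before $S$ we have $\beta\asymp1$ and

$$\mathrm d(\zeta-\zeta')=O(\rho)\,\mathrm dv+\big(\beta ne^\top+O(\rho)\big)\mathrm d\tilde B.$$

The part of this noise orthogonal to $n$ is $O(\rho)$, so Itô's formula gives

$$\mathrm d\rho=O(\rho)\,\mathrm dv+\big(\beta e^\top+O(\rho)\big)\mathrm d\tilde B .$$

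If $r$ is small, the drift of $\sqrt\rho$ is therefore at most $C\rho^{1/2}-c\rho^{-3/2}\le-1$. Optional stopping gives $\mathbb ES+\sqrt r\,\mathbb P(\rho_S=r)\le\sqrt{\rho_0}$. Solutions that have met stay together, so

$$\mathbb P(\zeta_1\ne\zeta_1')\le\mathbb P(S>1)+\mathbb P(\rho_S=r)\le(1+r^{-1/2})\sqrt{\rho_0}.$$

Fix $r_1\in(0,r/2)$ such that this is at most $\frac12$ whenever $\rho_0\le2r_1$.

**Step 2: a fixed ball is reached with positive probability.** Fix $p\in M$. As $M$ is compact and connected, any starting point $\zeta_0$ is joined to $p$ by a path $\gamma:[0,1]\to M$ of speed at most $C$.

The process $g_v=r_1^2-|\zeta_v-\gamma_v|^2$ has bounded drift. By (13), when $g>0$ its quadratic variation has rate $4|a(\zeta)^\top(\zeta-\gamma)|^2\ge c(r_1^2-g)$. So the drift of $g_+^3$, where $g_+=\max(g,0)$, is at least

$$c\,r_1^2\,g_+-Cg_+^2\ \ge\ -C'g_+^3,$$

by the inequality of arithmetic and geometric means. Hence $\mathbb E(g_1)_+^3\ge e^{-C'}r_1^6$. Since $g\le r_1^2$, we obtain

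$$\mathbb P(|\zeta_1-p|<r_1)\ge\alpha:=e^{-C'}.$$

**Step 3: contraction.** From any two starting points, run two solutions independently for one unit of time. With probability at least $\alpha^2$, both end within $r_1$ of $p$, and we then couple them as in Step 1. They agree at time $2$ with probability at least $\alpha^2/2$.

The time-$2$ transition kernel therefore contracts total variation distance by the factor $1-\alpha^2/2$. It has a unique fixed probability measure $\pi$, which attracts every initial law exponentially fast. The transition kernels commute, so uniqueness makes $\pi$ invariant at all times. $\square$
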